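\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={\rm(\roman*)},nosep}
\setlist[enumerate,2]{label={\rm(\alph*)},nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\overline U}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\bP}{\overleftarrow{\operatorname{P}}}
\newcommand{\fP}{\overrightarrow{\operatorname{P}}}
\newcommand{\benv}{\overleftarrow{\operatorname{env}}}
\newcommand{\fenv}{\overrightarrow{\operatorname{env}}}
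\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{Boundary limits of Bregman proximity operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Left and right Bregman proximity operators were studied side by side by Bauschke, Combettes, and Noll in 2006. In 2018, Bauschke, Dao, and Lindstrom proved that, as the parameter tends to infinity, these operators converge to the Bregman projectors onto the set of minimizers. They required the objective to be coercive and all its minimizers to be interior to the domain of the kernel. We remove both hypotheses, weaken those on the kernel, and determine exactly what can happen. The left operator converges whenever a solution exists. The possible sets of cluster points of the right operator are precisely the nonempty compact connected subsets of an explicit set, and each of them occurs for a smooth convex objective. As a result, the right operator converges for every solvable problem if and only if the kernel has no singularity of order $t\ln t$ at a nonextreme point of its domain. The description also covers the logarithmic central paths of polytopes and bounded spectrahedra.
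\end{abstract}

\section{Introduction}

Our setting is the Euclidean space
\begin{equation}
\boxed{X:=\RR^J,}
\end{equation}
with inner product $\scal\cdot\cdot$ and norm $\|\cdot\|$. We write $\Gamma_0(X)$ for the class of proper lower semicontinuous convex functions on $X$.\footnote{Our convex-analytic terminology is that of \cite{Roc70}. A \emph{continuum} is a nonempty compact connected set, possibly a singleton. The \emph{cluster set} of a net indexed by $\gamma>0$ is its set of cluster points as $\gamma\uparrow+\infty$.} We fix a kernel
\begin{equation}\label{e:leg}
\boxed{f\in\Gamma_0(X)\text{ of Legendre type, with }U:=\operatorname{int}\dom f.}
\end{equation}
Its Bregman distance is $D_f(x,y):=f(x)-f(y)-\scal{\nabla f(y)}{x-y}$ if $y\in U$, and $D_f(x,y):=+\infty$ otherwise. Our only other standing assumption is that
\begin{equation}\label{e:sep}
\boxed{f\text{ is }C^2\text{ on }U,\text{ and }D_f(x,\cdot)\text{ is convex on }U\text{ for every }x\in U.}
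\end{equation}

Call $\theta\in\Gamma_0(X)$ \emph{admissible} if $U\cap\dom\theta\neq\varnothing$. For $\gamma>0$ and $x,y\in U$, its left and right \emph{Bregman--Moreau envelopes} are
\begin{equation}\label{e:env}
\benv{}^\gamma_\theta(y):=\inf_{z\in X}\Big(\theta(z)+\frac1\gamma D_f(z,y)\Big),\qquad
\fenv{}^\gamma_\theta(x):=\inf_{w\in X}\Big(\theta(w)+\frac1\gamma D_f(x,w)\Big).
\end{equation}
The corresponding minimizers $\bP_{\gamma\theta}(y)$ and $\fP_{\gamma\theta}(x)$ define the left and right \emph{proximity operators} \cite{BCN06}. For the indicator function of a closed convex set $C$ meeting $U$, they are the \emph{Bregman projectors} $\bP_C$ and $\fP_C$. Only the values of $\theta$ on the closure $\cU$ enter \eqref{e:env}, so the relevant optimal value and solution set are
\begin{equation}
m_\theta:=\inf\theta(\cU)\quad\text{and}\quad S_\theta:=\menge{z\in\cU}{\theta(z)=m_\theta}.
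\end{equation}

The behaviour as $\gamma\uparrow+\infty$ was studied by Bauschke, Dao, and Lindstrom. Besides \eqref{e:leg} and \eqref{e:sep}, they assume that $D_f$ is jointly convex and that each $D_f(x,\cdot)$ is strictly convex and coercive. They prove in \cite[Theorem~3.5]{BDL18} that if $\theta$ is admissible and \emph{coercive}, and if $\argmin\theta\subseteq U$, then\footnote{That theorem also places all cluster points in $\argmin\theta$ for coercive $\theta$, which gives convergence when the minimizer is unique. For this part one should read $S_\theta$ for $\argmin\theta$, as $\theta=|\cdot+1|$ and $U=\left]0,+\infty\right[$ show.}
\begin{equation}\label{e:BDL}
\bP_{\gamma\theta}(y)\to\bP_{\argmin\theta}(y)\quad\text{and}\quad\fP_{\gamma\theta}(x)\to\fP_{\argmin\theta}(x).
\end{equation}
Asymptotic results for generalized Bregman distances followed in \cite{BuDL21}. The inclusion $\argmin\theta\subseteq U$ excludes the case in which the constraints modelled by the kernel are active. On the right side this is a real obstacle, because $D_f(x,\cdot)$ equals $+\infty$ on the boundary of $U$.

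The closest results at the boundary concern central paths. If the penalty is finite and strictly convex on the solution set, the path selects its minimizer there \cite{Att96,ISC99}. For barriers, convergence is known under additional hypotheses on the data, such as analyticity \cite{MZ98} or tubularity \cite{Cha02}. Gilbert, Gonzaga, and Karas \cite{GGK05} found oscillating central paths with $C^\infty$ convex data. Bolte and Pauwels \cite{BP22} constructed a Legendre function on a square with a nonconvergent central path. These works give sufficient conditions or particular counterexamples. To our knowledge, no description of all possible limiting behaviours was available, even for the logarithmic barrier.

\emph{Our aim is to give such a description for every kernel satisfying \eqref{e:leg}--\eqref{e:sep} and every solution set.} To a point $x\in U$ and a nonempty closed convex set $S\subseteq\cU$ we attach a number $\rho_S\geq0$ and a continuum $A_S\subseteq S$, neither of which involves $\theta$. We prove the following, with no coercivity assumption.
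\begin{itemize}
\item If $S_\theta=S$, then the left net converges. The right net converges if $\rho_S=0$. In particular, \eqref{e:BDL} holds as soon as \emph{one} minimizer lies in $U$.
\item As $\theta$ ranges over the admissible functions with $S_\theta=S$, the cluster sets of the right net are \emph{exactly} the continua contained in $A_S$.
\item The right net converges for all admissible $\theta$ with $S_\theta\neq\varnothing$ if and only if $f(p+t(x-p))=f(p)+o(t\ln(1/t))$ as $t\downarrow0$ at each nonextreme point $p$ of $\cU$.
\end{itemize}

Section~\ref{s:basic} develops the boundary properties of $D_f$ and introduces $\rho_S$ and $A_S$. Section~\ref{s:asymp} contains the convergence theorem (Theorem~\ref{t:limit}), its converse (Theorem~\ref{t:cluster}), and the characterization of kernels (Corollary~\ref{c:kernel}). In Section~\ref{s:ex} we compute $A_S$ for entropies and for classical central paths.

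\section{Basic properties at the boundary}\label{s:basic}

Write $H:=\nabla^2f$ on $U$. We use repeatedly that if $p\in\cU$ and $x\in U$, then $p+t(x-p)\in U$ for $t\in\left]0,1\right]$, and $f(p+t(x-p))\to f(p)$ as $t\downarrow0$; see \cite[Theorems~6.1 and~7.5]{Roc70}.

Assumption \eqref{e:sep} limits the growth of $H$ from both sides. (Item (i) below is an integrated form of the differential criterion for separate convexity in \cite{BB01}. For the blow-up of $D_f(x,\cdot)$ at the boundary, see also \cite{BB97}.)

\begin{proposition}\label{p:kernel}
The kernel has the following properties.
\begin{enumerate}
\item $sH(z+s(w-z))\preceq H(w)$ for all $z\in\cU$, $w\in U$, and $s\in\left]0,1\right]$.
\item $\dom f=\cU$, and $D_f(z,\cdot)$ is convex on $U$ for every $z\in\cU$.
\item There is $\alpha>0$ with $H(w)\succeq\alpha(1+\|w\|)^{-1}\Id$ on $U$. Hence $f$ is strictly convex on $\cU$, and
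\begin{equation}\label{e:growth}
(\forall z\in\cU)(\forall w\in U)\quad D_f(z,w)\geq\frac{\alpha\|z-w\|^2}{2(1+\max\{\|z\|,\|w\|\})}.
\end{equation}
\item Let $x\in U$ and $h:=D_f(x,\cdot)$. The lower level sets of $h$ are compact subsets of $U$. For each ball $B$ there is $\sigma>0$ such that
\begin{equation}\label{e:strong}
(\forall v,w\in B\cap U)\quad\scal{\nabla h(v)-\nabla h(w)}{v-w}\geq\sigma\|v-w\|^2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d_z(w):=-f(w)-\scal{\nabla f(w)}{z-w}$, so that $\nabla d_z(w)=H(w)(w-z)$. By \eqref{e:sep}, $d_z$ is convex on $U$ for $z\in U$. Taking limits, it is convex for $z\in\cU$.

(i): The derivative of $r\mapsto f(z+r(w-z))/r$ is $d_z(z+r(w-z))/r^2$. Therefore
\[
w\mapsto f(w)-\frac1sf(z+s(w-z))=\int_s^1d_z(z+r(w-z))\,\frac{dr}{r^2}
\]
is convex on $U$. Its Hessian is $H(w)-sH(z+s(w-z))$.

(ii): Let $p\in\cU$, $x\in U$, and $\varphi(t):=f(p+t(x-p))$. By (i), $0\leq\varphi''(t)\leq\varphi''(1)/t$ on $\left]0,1\right]$. Integrating twice shows that $\varphi$ is bounded there, so $f(p)<+\infty$. The second claim follows from $D_f(z,\cdot)=f(z)+d_z$.

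(iii): Suppose that $\scal{H(w)e}{e}=0$ with $e\neq0$. Every point of $U$ has the form $z+s(w-z)$ with $z\in U$ and $s>0$ small. Then (i) gives $\scal{H(\cdot)e}{e}=0$ on $U$, contrary to strict convexity. Thus $H$ is positive definite. Take a closed ball $B(x;r)\subseteq U$ and $\beta>0$ with $H\succeq\beta\Id$ on it. Applying (i) with $z=x$ and $s=r/(r+\|w-x\|)$ gives $H(w)\succeq s\beta\Id$, which proves the first claim. The function $f$ is therefore strongly convex on bounded convex subsets of $U$, and Taylor's formula gives \eqref{e:growth} for $z\in U$. Both facts extend to $\cU$ by continuity of $f$ along segments.

(iv): Let $B(x;r)\subseteq U$. The gradient inequality for $f$ at $w$, tested on this ball, gives
\[
h(w)\geq f(x)-\max f(B(x;r))+r\|\nabla f(w)\|.
\]
So $h\to+\infty$ at the boundary of $U$, by essential smoothness. Together with \eqref{e:growth}, this proves the first claim.

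Next, $M(z):=\scal{\nabla d_z(v)-\nabla d_z(w)}{v-w}$ is affine in $z$ and nonnegative on $\cU$. If $B\subseteq B(x;R)$, then $z:=x+(r/R)(x-v)$ lies in $U$, and $x=\lambda v+(1-\lambda)z$ with $\lambda:=r/(r+R)$. Hence
\[
M(x)\geq\lambda M(v)=\lambda\scal{H(w)(v-w)}{v-w},
\]
and \eqref{e:strong} follows from (iii).
\end{proof}

Unless stated otherwise, from here on
\begin{equation}
\boxed{x\in U\text{ is fixed},\qquad h:=D_f(x,\cdot),\qquad p_t:=(1-t)p+tx\ \text{ for }p\in\cU.}
\end{equation}
Although $\nabla h$ blows up at the boundary, the quantity $\scal{\nabla h(w)}{z-w}$ has a useful extension to it.

\begin{definition}[boundary slope and residue]
For $p,z\in\cU$ and $t\in\left]0,1\right]$, set
\begin{equation}
G_t(p,z):=\scal{H(p_t)(p_t-z)}{x-p}=\frac{d}{dt}D_f(z,p_t).
\end{equation}
The \emph{boundary slope} is $G(p,z):=\inf_{0<t\leq1}G_t(p,z)\in\left[-\infty,+\infty\right[$. The \emph{residue} at $p$ is $\rho(p):=G(p,p)$.
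\end{definition}

Since $p_t-p=t(x-p)$ and $p_t-x=-(1-t)(x-p)$, we have
\begin{equation}\label{e:diag}
G_t(p,p)=t\scal{H(p_t)(x-p)}{x-p}\geq0,\qquad G_t(p,x)=-\frac{1-t}{t}G_t(p,p).
\end{equation}
Moreover, $\nabla h(w)=H(w)(w-x)$, and the symmetry of $H$ gives the key identity
\begin{equation}\label{e:sym}
\scal{\nabla h(p_t)}{z-p_t}=(1-t)G_t(p,z).
\end{equation}
Take $z=q_s$ with $q\in\cU$ and $s\in[0,1]$. As $G_t(p,\cdot)$ is affine, \eqref{e:diag} and \eqref{e:sym} yield
\begin{equation}\label{e:two}
\scal{\nabla h(p_t)}{q_s-p_t}=(1-t)\Big((1-s)G_t(p,q)-\frac st(1-t)G_t(p,p)\Big).
\end{equation}
In particular,
\begin{equation}\label{e:same}
\scal{\nabla h(p_t)}{q_t-p_t}=(1-t)^2\big(G_t(p,q)-G_t(p,p)\big).
\end{equation}

\begin{proposition}\label{p:G}
The boundary slope and the residue have the following properties.
\begin{enumerate}
\item $G_t\downarrow G$ as $t\downarrow0$. The function $G$ is upper semicontinuous on $\cU\times\cU$, and each $G(p,\cdot)$ preserves convex combinations with positive weights. For $w\in U$, we have $G(w,z)=\scal{\nabla h(w)}{z-w}$. The residue is finite and nonnegative, and it vanishes on $U$.
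\item For each $z\in\cU$, the set $\menge{p\in\cU}{G(p,z)\geq0}$ is compact.
\item For each bounded $B\subseteq\cU$ there is $\sigma>0$ such that
\begin{equation}\label{e:mono}
(\forall p,q\in B)\quad\sigma\|p-q\|^2\leq\rho(p)+\rho(q)-G(p,q)-G(q,p).
\end{equation}
\item For each $p\in\cU$,
\begin{equation}\label{e:rho}
\rho(p)=\lim_{t\downarrow0}\frac{h(p_t)}{\ln(1/t)}=\lim_{t\downarrow0}\frac{f(p)-f(p_t)}{t\ln(1/t)}.
\end{equation}
Whether $\rho(p)$ vanishes does not depend on the choice of $x\in U$.
\item If $G(p,z)>-\infty$, then $\rho(p)\leq\rho(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By Proposition~\ref{p:kernel}(ii), $t\mapsto D_f(z,p_t)$ is convex, so $G_t(p,z)$ is nondecreasing in $t$. Each $G_t$ is continuous on $\cU\times\cU$ and affine in its second variable. Now let $t\downarrow0$ and use \eqref{e:diag} and \eqref{e:sym}.

(ii): The set is closed by (i). If $G(p,z)\geq0$, then $D_f(z,p_t)$ is nondecreasing in $t$, so $D_f(z,p_{1/2})\leq D_f(z,x)$. By \eqref{e:growth}, this bounds $p_{1/2}$ and hence $p$.

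(iii): Apply \eqref{e:strong} to $p_t$ and $q_t$ in a ball containing $B\cup\{x\}$. By \eqref{e:same}, for $0<t<1$,
\[
\sigma\|p-q\|^2\leq G_t(p,p)+G_t(q,q)-G_t(p,q)-G_t(q,p).
\]
Let $t\downarrow0$.

(iv): By \eqref{e:diag}, $h(p_t)=\int_t^1(1-s)G_s(p,p)\,ds/s$, which gives the first equality. The function $\varphi(t):=f(p_t)$ satisfies $\varphi''(t)=G_t(p,p)/t=(\rho(p)+o(1))/t$. Two integrations give the second equality. The last quotient in \eqref{e:rho} is concave in $x$. Thus $\rho(p)$ is a nonnegative concave function of $x$ on the open set $U$, and so it is either identically zero or everywhere positive.

(v): By convexity and \eqref{e:same}, $h(z_t)\geq h(p_t)+(1-t)^2(G_t(p,z)-G_t(p,p))$. The last term stays bounded as $t\downarrow0$. Divide by $\ln(1/t)$ and use \eqref{e:rho}.
\end{proof}

\begin{definition}\label{d:A}
For a nonempty closed convex set $S\subseteq\cU$, put
\begin{equation}
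\rho_S:=\inf\rho(S)\quad\text{and}\quad A_S:=\menge{p\in S}{(\forall z\in S)\ G(p,z)\geq0}.
\end{equation}
\end{definition}

The next result extends the right projector to sets that lie in the boundary, and it relates the size of $A_S$ to $\rho_S$.

\begin{proposition}\label{p:A}
Let $S\subseteq\cU$ be nonempty, closed, and convex.
\begin{enumerate}
\item If $p\in A_S\cup\ri S$, then $G(p,\cdot)$ is finite and affine on $S$, and $\rho(p)=\rho_S$.
\item Exactly one point $c_S\in S$ satisfies $G(c_S,z)\geq\rho_S$ for all $z\in S$, namely
\begin{equation}\label{e:centre}
c_S=\lim_{t\downarrow0}\fP_{(1-t)S+tx}(x).
\end{equation}
If $S\cap U\neq\varnothing$, then $\rho_S=0$ and $c_S=\fP_S(x)$.
\item $A_S$ is compact and contains $c_S$. If $\rho_S=0$, then $A_S=\{c_S\}$.
\item If $S$ is bounded and $\rho_S>0$, then $A_S$ has nonempty interior relative to $\aff S$.
\end{enumerate}
\end{proposition}

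\begin{proof}
(i): Finiteness is clear if $p\in A_S$. If $p\in\ri S$ and $z\in S$, write $p=(1-\mu)z+\mu z'$ with $z'\in S$ and $0<\mu<1$. Then $0\leq\rho(p)=(1-\mu)G(p,z)+\mu G(p,z')$, so $G(p,z)$ is finite. Now use Proposition~\ref{p:G}(i),(v).

(ii): Two such points lie in $A_S$ and have residue $\rho_S$ by (i). They coincide by \eqref{e:mono}.

For existence, let $0<t<1$ and let $w(t)$ minimize $h$ on $(1-t)S+tx$; this is possible by Proposition~\ref{p:kernel}(iv). Write $w(t)=p_t$, where $p\in S$ depends on $t$. The optimality condition and \eqref{e:same} give $G_t(p,z)\geq G_t(p,p)\geq\rho_S$ for $z\in S$. By \eqref{e:sym},
\[
(\forall z\in S)\quad G(w(t),z)\geq(1-t)\rho_S\geq0.
\]
So $w(t)$ is bounded, by Proposition~\ref{p:G}(ii). Let $c$ be a cluster point as $t\downarrow0$. Then $c\in S$ because $(w(t)-tx)/(1-t)\in S$, and $G(c,\cdot)\geq\rho_S$ on $S$ by upper semicontinuity. This proves existence and \eqref{e:centre}.

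If $S$ meets $U$, then $\rho_S=0$, and the optimality condition for $\fP_S(x)\in U$ is the inequality defining $c_S$.

(iii): This follows from (ii) and Proposition~\ref{p:G}(ii).

(iv): Fix $\bar z\in\ri S$, put $M:=\max G_1(S\times S)$, and choose $\lambda\in\left]0,1\right[$ with $\lambda M<\rho_S$. The compact convex set $C:=(1-\lambda)S+\lambda\bar z$ lies in $\ri S$, so $\rho_C=\rho_S$. For $p:=c_C$ and $z\in S$,
\[
\rho_S\leq G(p,(1-\lambda)z+\lambda\bar z)\leq(1-\lambda)G(p,z)+\lambda M.
\]
Hence $\inf G(p,S)>0$.

Let $p^n\to p$ in $\ri S$ and let $z\in S$. Write $p=(1-\mu)z+\mu z'$ with $z'\in\ri S$ and $0<\mu<1$. For large $n$, the point $z^n:=z'+(p^n-p)/\mu$ lies in $S$, and (i) gives
\[
(1-\mu)G(p^n,z)+\mu G(p^n,z^n)=\rho_S=(1-\mu)G(p,z)+\mu G(p,z').
\]
Upper semicontinuity, applied to both terms on the left, forces $G(p^n,z)\to G(p,z)$. Since these functions of $z$ are affine and $S$ is bounded, the convergence is uniform on $S$. Thus $p^n\in A_S$ for large $n$.
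\end{proof}

Our last preparatory result moves the points of $A_S$ slightly and continuously, so that the inequalities defining $A_S$ become strict when $\rho_S>0$.

\begin{lemma}\label{l:Q}
Let $S\subseteq\cU$ be nonempty, closed, and convex, and let $\sigma$ be as in \eqref{e:mono} for $B=A_S$.
\begin{enumerate}
\item There is $L>0$ such that $G_t(q,\cdot)$ and $G(q,\cdot)$ are $L$-Lipschitz on $S$ for all $q\in A_S$ and $t\in\left]0,1\right]$.
\item There is a continuous map $Q\colon A_S\times\left]0,1\right]\to A_S$ such that $Q(\cdot,1)=c_S$ and
\begin{equation}\label{e:Q}
\sigma\|Q(p,\lambda)-p\|^2\leq\lambda\rho_S\leq G(Q(p,\lambda),z)\quad\text{for all }z\in S.
\end{equation}
Consequently, $A_S$ is a continuum.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Choose an affine basis of $\aff S$ inside $S$. At each of its finitely many points $z$, we have $0\leq G_t(q,z)\leq\max G_1(A_S\times\{z\})$. So the affine functions $G_t(q,\cdot)$ have uniformly bounded slopes along $\aff S$. The bound passes to the limit $t\downarrow0$.

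(ii): Let $C:=(1-\lambda)p+\lambda S$ and define $q:=Q(p,\lambda):=c_C$. Since $p\in C\subseteq S$, Proposition~\ref{p:A}(i) gives $\rho(q)=\rho_C=\rho(p)=\rho_S$. Write $q=(1-\lambda)p+\lambda v$ with $v\in S$. Then
\begin{equation}\label{e:pq}
G(p,q)=(1-\lambda)\rho_S+\lambda G(p,v)\geq(1-\lambda)\rho_S\quad\text{and}\quad G(q,p)\geq\rho_S.
\end{equation}
By \eqref{e:mono} for $B=\{p,q\}$, we get $G(q,p)\leq2\rho_S-G(p,q)\leq(1+\lambda)\rho_S$. Hence, for $z\in S$,
\[
\rho_S\leq G(q,(1-\lambda)p+\lambda z)\leq(1-\lambda^2)\rho_S+\lambda G(q,z).
\]
This is the second inequality in \eqref{e:Q}, and it shows that $q\in A_S$. The first inequality now follows from \eqref{e:mono} and \eqref{e:pq}.

To prove continuity, let $q':=Q(p',\lambda')=(1-\lambda')p'+\lambda'v'$ with $v'\in S$. The point $(1-\lambda)p+\lambda v'$ belongs to $C$. It differs from $q'$ by $(1-\lambda)(p-p')+(\lambda-\lambda')(q'-p')/\lambda'$, whose norm is at most
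\[
\delta:=\|p-p'\|+\frac{|\lambda-\lambda'|}{\min\{\lambda,\lambda'\}}\operatorname{diam}A_S.
\]
By (i), $G(q,q')\geq\rho_S-L\delta$, and symmetrically $G(q',q)\geq\rho_S-L\delta$. So \eqref{e:mono} gives $\sigma\|q-q'\|^2\leq2L\delta$.

Finally, $Q(p,\cdot)$, extended by the value $p$ at $0$, is a path in $A_S$ from $p$ to $c_S$.
\end{proof}

\section{Asymptotic behaviour and cluster sets}\label{s:asymp}

We first settle the existence of the two nets and the case in which there is no solution.

\begin{proposition}\label{p:exist}
Let $\theta$ be admissible and let $x,y\in U$.
\begin{enumerate}
\item If $m_\theta>-\infty$, then $\bP_{\gamma\theta}(y)$ and $\fP_{\gamma\theta}(x)$ exist, are unique, and lie in $U$, for every $\gamma>0$.
\item If $S_\theta=\varnothing$, $\gamma_n\uparrow+\infty$, and $v_n$ attains one of the infima in \eqref{e:env} for $\gamma=\gamma_n$, then $\|v_n\|\to+\infty$.
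\end{enumerate}
\end{proposition}

\begin{proof}
(i): By Proposition~\ref{p:kernel}, both objectives in \eqref{e:env} are proper, lower semicontinuous, coercive, and strictly convex. The right minimizer lies in $\dom h=U$. The left one lies in $\dom\partial f=U$ by the sum rule \cite[Theorems~23.8 and~26.1]{Roc70}.

(ii): For $u\in U\cap\dom\theta$, we have $\theta(v_n)\leq\theta(u)+\max\{D_f(u,y),D_f(x,u)\}/\gamma_n$. A cluster point $v\in\cU$ would therefore satisfy $\theta(v)\leq\inf\theta(U)$. Convexity along segments that start in $U\cap\dom\theta$ shows that $\inf\theta(U)=m_\theta$. So $v\in S_\theta$, which is impossible.
\end{proof}

Here is the extension of \eqref{e:BDL}. (Once Proposition~\ref{p:kernel} is available, item (i) follows from the classical viscosity argument; compare \cite{Att96,ISC99}.)

\begin{theorem}\label{t:limit}
Let $\theta$ be admissible with $S:=S_\theta\neq\varnothing$, put $m:=m_\theta$, and let $x,y\in U$. The following statements are true as $\gamma\uparrow+\infty$.
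\begin{enumerate}
\item The net $\bP_{\gamma\theta}(y)$ converges to the unique minimizer $\bar p$ of $D_f(\cdot,y)$ on $S$. Moreover,
\[
\gamma\big(\theta(\bP_{\gamma\theta}(y))-m\big)\to0\quad\text{and}\quad\gamma\big(\benv{}^\gamma_\theta(y)-m\big)\to D_f(\bar p,y).
\]
\item The net $\fP_{\gamma\theta}(x)$ is bounded, and its cluster set is a continuum contained in $A_S$. Moreover,
\begin{enumerate}
\item if $\rho_S=0$, then $\fP_{\gamma\theta}(x)\to c_S$;
\item if $S\cap U\neq\varnothing$, then $\fP_{\gamma\theta}(x)\to\fP_S(x)$;
\item $\varlimsup\gamma\big(\theta(\fP_{\gamma\theta}(x))-m\big)\leq\rho_S$ and $\varlimsup\frac{\gamma}{\ln\gamma}\big(\fenv{}^\gamma_\theta(x)-m\big)\leq\rho_S$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Proposition~\ref{p:kernel}, $D_f(\cdot,y)$ is finite, lower semicontinuous, coercive, and strictly convex on $\cU$. So $\bar p$ is well defined. The point $v_\gamma:=\bP_{\gamma\theta}(y)$ satisfies
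\begin{equation}\label{e:left}
\gamma\big(\benv{}^\gamma_\theta(y)-m\big)=\gamma(\theta(v_\gamma)-m)+D_f(v_\gamma,y)\leq D_f(\bar p,y),
\end{equation}
and both summands are nonnegative. Thus $(v_\gamma)$ is bounded and $\theta(v_\gamma)\to m$. Each cluster point $v$ lies in $S$ and satisfies $D_f(v,y)\leq D_f(\bar p,y)$, so $v=\bar p$. Then $\varliminf D_f(v_\gamma,y)\geq D_f(\bar p,y)$, and \eqref{e:left} gives the two limits.

(ii): Put $u_\gamma:=\fP_{\gamma\theta}(x)$. The optimality condition $-\nabla h(u_\gamma)\in\gamma\partial\theta(u_\gamma)$ gives
\begin{equation}\label{e:opt}
(\forall z\in\cU)\quad\gamma(\theta(u_\gamma)-\theta(z))\leq\scal{\nabla h(u_\gamma)}{z-u_\gamma}=G(u_\gamma,z).
\end{equation}
In particular,
\begin{equation}\label{e:gap}
(\forall z\in S)\quad0\leq\gamma(\theta(u_\gamma)-m)\leq G(u_\gamma,z)\leq G_1(u_\gamma,z).
\end{equation}
By Proposition~\ref{p:G}(ii), $(u_\gamma)_{\gamma>0}$ is bounded. Hence $\theta(u_\gamma)-m\leq M/\gamma$ for some constant $M$, and every cluster point lies in $S$. By \eqref{e:gap} and upper semicontinuity, it lies in $A_S$.

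Let $\sigma$ be as in \eqref{e:strong} for a ball containing the net, and let $\gamma<\mu$. Add \eqref{e:opt} with $z=u_\mu$ to the same inequality with $\gamma$ and $\mu$ exchanged. This gives
\[
\sigma\|u_\mu-u_\gamma\|^2\leq(\mu-\gamma)\big(\theta(u_\gamma)-\theta(u_\mu)\big)\leq M(\mu-\gamma)/\gamma.
\]
So $\gamma\mapsto u_\gamma$ is continuous. Its cluster set is the intersection of the nested continua $\overline{\{u_\mu\mid\mu\geq\gamma\}}$, and is therefore a continuum. We also see that $\theta(u_\gamma)\geq\theta(u_\mu)$, so $\scal{\nabla h(u_\gamma)}{u_\mu-u_\gamma}\geq0$ by \eqref{e:opt}. Strong convexity then yields an estimate needed later:
\begin{equation}\label{e:between}
\tfrac\sigma2\|u_\mu-u_\gamma\|^2\leq h(u_\mu)-h(u_\gamma)\quad\text{whenever }\gamma\leq\mu.
\end{equation}

Items (a) and (b) follow from Proposition~\ref{p:A}(ii),(iii). For (c), choose $\gamma_n\uparrow+\infty$ realizing the first upper limit and such that $u_{\gamma_n}\to p\in A_S$. By \eqref{e:gap} with $z=p$, that upper limit is at most $G(p,p)=\rho_S$. Finally,
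\[
E(\gamma):=\gamma\big(\fenv{}^\gamma_\theta(x)-m\big)=\min_w\big(\gamma(\theta(w)-m)+h(w)\big)
\]
is concave in $\gamma$ with supergradient $\theta(u_\gamma)-m$. Thus $E(\gamma)=E(1)+\int_1^\gamma(\theta(u_s)-m)\,ds\leq(\rho_S+o(1))\ln\gamma$.
\end{proof}

For the converse we need objectives whose right net passes near prescribed points. Building convex counterexamples from nested convex sets is an established technique, rooted in work of de Finetti and Fenchel; see \cite{BP22} and its references. The sets need not be level sets here, so an elementary construction suffices.

\begin{lemma}\label{l:interp}
\leavevmode
\begin{enumerate}
\item Every nonempty closed convex subset of $X$ is the zero set of a convex $C^\infty$ function $\psi\colon X\to\left[0,+\infty\right[$.
\item Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex sets that meet $U$, and put $w_k:=\fP_{C_k}(x)$. There are a convex $C^\infty$ function $\theta\colon X\to\left[0,+\infty\right[$ with zero set $\bigcap_kC_k$ and numbers $\gamma_k\uparrow+\infty$ such that
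\[
\fP_{\gamma_k\theta}(x)-w_k\to0\quad\text{and}\quad h\big(\fP_{\gamma_k\theta}(x)\big)-h(w_k)\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call a $C^\infty$ function \emph{$k$-small} if it and its partial derivatives of order at most $k$ are bounded in absolute value by $2^{-k}$ on $B(0;k)$. A series whose $k$th term is $k$-small has a $C^\infty$ sum.

(i): Write the set as $\bigcap_{k\geq1}\{\ell_k\leq0\}$ with each $\ell_k$ affine. Take a nonnegative convex $C^\infty$ function $\chi$ on $\RR$ with zero set $\left]-\infty,0\right]$. Let $\psi:=\sum_k\alpha_k\,\chi\circ\ell_k$, where $\alpha_k>0$ makes the $k$th term $k$-small.

(ii): Let $\psi_k$ be given by (i) for $C_k$. We choose positive numbers $\varepsilon_k,\gamma_k,\eta_k$ recursively. First take $\varepsilon_k$ so small that $\varepsilon_k\psi_k$ is $k$-small and
\begin{equation}\label{e:eps}
\gamma_i\varepsilon_k\psi_k(w_i)\leq2^{-k}\eta_i\quad\text{for all }i<k.
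\end{equation}
The compact sets
\[
K_k(\gamma,\eta):=\menge{u\in U}{\gamma\varepsilon_k\psi_k(u)+h(u)\leq h(w_k)+\eta}
\]
decrease to $\{w_k\}$ as $\gamma\uparrow+\infty$ and $\eta\downarrow0$. So we can choose $\gamma_k\geq\gamma_{k-1}+1$ (with $\gamma_0:=0$) and $\eta_k$ such that $\|u-w_k\|+|h(u)-h(w_k)|<1/k$ on $K_k(\gamma_k,\eta_k)$.

Set $\theta:=\sum_k\varepsilon_k\psi_k$. This function is convex and $C^\infty$, and it has the required zero set. Since $\psi_j(w_k)=0$ for $j\leq k$, \eqref{e:eps} gives $\gamma_k\theta(w_k)\leq\eta_k$. Hence $u:=\fP_{\gamma_k\theta}(x)$ satisfies
\[
\gamma_k\varepsilon_k\psi_k(u)+h(u)\leq\gamma_k\theta(u)+h(u)\leq\gamma_k\theta(w_k)+h(w_k)\leq h(w_k)+\eta_k.
\]
That is, $u\in K_k(\gamma_k,\eta_k)$.
\end{proof}

We can now show that Theorem~\ref{t:limit}(ii) lists every restriction on the cluster set.

\begin{theorem}\label{t:cluster}
Let $x\in U$, let $S\subseteq\cU$ be nonempty, closed, and convex, and let $Z\subseteq X$. These three statements are equivalent.
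\begin{enumerate}
\item $Z$ is the cluster set of $\fP_{\gamma\theta}(x)$ for some admissible $\theta$ with $S_\theta=S$.
\item $Z$ is the cluster set of $\fP_{\gamma\theta}(x)$ for some convex $C^\infty$ function $\theta\colon X\to\RR$ with $\argmin\theta=S$.
\item $Z$ is a continuum contained in $A_S$.
\end{enumerate}
In particular, $A_S$ itself is a cluster set, and so is each of its singletons.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{t:limit}(ii). The final assertion will follow from Lemma~\ref{l:Q}(ii).

Assume (iii). If $\rho_S=0$, then $Z=\{c_S\}$, and (ii) follows from Lemma~\ref{l:interp}(i) and Theorem~\ref{t:limit}(ii)(a). So suppose that $\rho_S>0$, and let $L$ and $Q$ be as in Lemma~\ref{l:Q}.

\emph{Step 1: a slowly moving sequence in $A_S$.}
Fix $p^*\in Z$. For each $n\geq1$, the map $Q$ is uniformly continuous on $Z\times[\frac1{n+1},\frac1n]$. Choose $\delta_n>0$ such that a step of length at most $\delta_n$ in this set changes $Q$ by at most $n^{-2}$. Since $Z$ is a continuum, it contains a finite chain from $p^*$ to $p^*$ that has steps of length at most $\delta_n$ and comes within $1/n$ of every point of $Z$. Let $p$ run through this chain while $\lambda=1/n$. Then keep $p=p^*$ and lower $\lambda$ to $1/(n+1)$ in finitely many steps of length at most $\delta_n$.

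Concatenating these blocks gives a sequence $(p^k,\lambda_k)_{k\geq1}$ with $\lambda_k$ nonincreasing and tending to $0$. Put
\[
q^k:=Q(p^k,\lambda_k)\quad\text{and}\quad\kappa_k:=\frac{L}{\lambda_k\rho_S}.
\]
By \eqref{e:Q}, $q^k-p^k\to0$, so $Z$ is the set of cluster points of $(q^k)$. The sequence $(\kappa_k)$ is nondecreasing. In block $n$ we have $\kappa_k\|q^{k+1}-q^k\|\leq L(n+1)/(\rho_Sn^2)$, so
\begin{equation}\label{e:slow}
\kappa_k\|q^{k+1}-q^k\|\to0.
\end{equation}
On $S$, the function $G_t(q^k,\cdot)$ is $L$-Lipschitz and at least $\lambda_k\rho_S$. Its logarithm is therefore $\kappa_k$-Lipschitz, and
\begin{equation}\label{e:harnack}
(\forall t\in\left]0,1\right])(\forall z\in S)\quad G_t(q^k,z)\geq e^{-\kappa_k\|z-q^k\|}G_t(q^k,q^k)>0.
\end{equation}

\emph{Step 2: moving the sequence into $U$.}
Define
\[
t_1:=\tfrac12,\qquad t_{k+1}:=t_k\exp\big(-\kappa_k\|q^{k+1}-q^k\|-\tfrac1k\big),\qquad w_k:=(1-t_k)q^k+t_kx.
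\]
Then $t_k\downarrow0$, and $t_{k+1}/t_k\to1$ by \eqref{e:slow}. So $(w_k)$ lies in $U$ and has $Z$ as its set of cluster points.

Let $j>k$. The triangle inequality and the monotonicity of $(\kappa_i)$ give $t_j/t_k\leq e^{-\kappa_k\|q^j-q^k\|}$. By \eqref{e:harnack}, $G_{t_k}(q^k,q^j)\geq(t_j/t_k)G_{t_k}(q^k,q^k)$. Since $1-t_j\geq1-t_k$, identity \eqref{e:two} yields $\scal{\nabla h(w_k)}{w_j-w_k}\geq0$. For $z\in S$, \eqref{e:sym} yields $\scal{\nabla h(w_k)}{z-w_k}\geq0$. Consequently,
\[
w_k=\fP_{C_k}(x),\quad\text{where}\quad C_k:=\overline{\operatorname{conv}}\big(S\cup\{w_j\mid j\geq k\}\big).
\]
These sets decrease. Their intersection is $S$, because $S$ is closed and convex and the distance from $w_j$ to $S$ tends to $0$.

\emph{Step 3: the increments of $h$ vanish.}
Put $a_k:=G_{t_{k+1}}(q^{k+1},q^{k+1})$ and $b_k:=G_{t_{k+1}}(q^{k+1},q^k)$. Both lie between $0$ and $\max G_1(A_S\times A_S)$, and $|a_k-b_k|\leq L\|q^{k+1}-q^k\|\to0$. By convexity and \eqref{e:two},
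\begin{align*}
0\leq h(w_{k+1})-h(w_k)&\leq-\scal{\nabla h(w_{k+1})}{w_k-w_{k+1}}\\
&=(1-t_{k+1})\Big(\frac{t_k}{t_{k+1}}(1-t_{k+1})a_k-(1-t_k)b_k\Big)\to0.
\end{align*}

\emph{Step 4: the objective.}
Apply Lemma~\ref{l:interp}(ii) to $(C_k)$ to obtain $\theta$ and $(\gamma_k)$. Then $\argmin\theta=S$. Write $u_\gamma:=\fP_{\gamma\theta}(x)$. The sequence $(u_{\gamma_k})$ has $Z$ as its set of cluster points, and $h(u_{\gamma_{k+1}})-h(u_{\gamma_k})\to0$ by Step~3. For $\gamma\in[\gamma_k,\gamma_{k+1}]$, two applications of \eqref{e:between} give
\[
\tfrac\sigma2\|u_\gamma-u_{\gamma_k}\|^2\leq h(u_\gamma)-h(u_{\gamma_k})\leq h(u_{\gamma_{k+1}})-h(u_{\gamma_k})\to0.
\]
Hence the whole net has cluster set $Z$.
\end{proof}

\begin{corollary}\label{c:set}
Let $x\in U$ and let $S\subseteq\cU$ be nonempty, compact, and convex. Then $\fP_{\gamma\theta}(x)$ converges for every admissible $\theta$ with $S_\theta=S$ if and only if $S$ is a singleton or $\rho_S=0$. If $\rho_S>0$, then every continuum in $\RR^{\dim S}$ is similar to the cluster set for some coercive convex $C^\infty$ function $\theta$ with $\argmin\theta=S$.
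\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:cluster} with Proposition~\ref{p:A}(iii),(iv). A function in $\Gamma_0(X)$ whose set of minimizers is nonempty and bounded is coercive \cite[Corollary~8.7.1]{Roc70}.
\end{proof}

\begin{corollary}\label{c:kernel}
These three properties of the kernel $f$ are equivalent.
\begin{enumerate}
\item $\fP_{\gamma\theta}(x)$ converges for every $x\in U$ and every admissible $\theta$ with $S_\theta\neq\varnothing$.
\item There is $x\in U$ such that $\fP_{\gamma\theta}(x)$ converges for every coercive convex $C^\infty$ function $\theta\colon X\to\RR$.
\item For every nonextreme point $p$ of $\cU$ and some (equivalently, every) $x\in U$,
\[
f(p+t(x-p))=f(p)+o\big(t\ln(1/t)\big)\quad\text{as }t\downarrow0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{p:G}(iv), item (iii) says that $\rho$ vanishes at all nonextreme points, for one choice of $x$ or equivalently for all. Clearly (i) implies (ii).

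If (iii) fails at $p$, let $S\subseteq\cU$ be a nondegenerate segment with midpoint $p$. Then $\rho_S=\rho(p)>0$ for every $x$, and Corollary~\ref{c:set} shows that (ii) fails.

Assume (iii), and let $S=S_\theta\neq\varnothing$. Either $S$ is a singleton, or the points of $\ri S$ are nonextreme and $\rho_S=0$. In both cases Theorem~\ref{t:limit}(ii) gives convergence.
\end{proof}

\begin{remark}
The convexity requirement in \eqref{e:sep} cannot simply be dropped, even on the left. The nonconvergent central path of \cite[Section~5.8]{BP22} is the net $\bP_{\gamma\theta}(y)$ for a linear $\theta$, with $y$ the minimizer of the Legendre function constructed there.
\end{remark}

\section{Examples and central paths}\label{s:ex}

In this section, subscripts $i$ and $j$ denote coordinates.

\begin{example}[separable kernels]
Let $\phi$ satisfy \eqref{e:leg}--\eqref{e:sep} on $\RR$, and let $f(z):=\sum_j\phi(z_j)$. At a finite endpoint $a$ of $\dom\phi$, the limit
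\[
\nu(a):=\lim_{\xi\to a}|\xi-a|\,\phi''(\xi)
\]
exists and is finite, by Proposition~\ref{p:kernel}(i). The slope $G(p,z)$ is a sum over $j$ of the terms
\[
\begin{cases}
\phi''(p_j)(p_j-x_j)(z_j-p_j),&\text{if }p_j\in\operatorname{int}\dom\phi;\\
\nu(p_j)\,|x_j-p_j|,&\text{if $p_j$ is an endpoint and }z_j=p_j;\\
-\infty,&\text{if $p_j$ is an endpoint and }z_j\neq p_j.
\end{cases}
\]
The last case uses that $\phi''$ is unbounded near an endpoint, by essential smoothness.

Given $S$, let $N$ be the set of indices $j$ for which the $j$th coordinate is constantly equal to an endpoint $a_j$ on $S$. Let $I$ be the set of remaining indices. Then $\rho_S=\sum_{j\in N}\nu(a_j)|x_j-a_j|$. The set $A_S$ consists of the points $p\in S$ such that $p_j\in\operatorname{int}\dom\phi$ for all $j\in I$ and
\begin{equation}\label{e:sepA}
(\forall z\in S)\quad\sum_{j\in I}\phi''(p_j)(p_j-x_j)(z_j-p_j)\geq-\rho_S.
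\end{equation}
With $0$ on the right-hand side, \eqref{e:sepA} describes $c_S$. So $c_S$ minimizes $z\mapsto\sum_{j\in I}D_\phi(x_j,z_j)$ on $S$, and $A_S$ is the set of points that satisfy its optimality condition with tolerance $\rho_S$.

\begin{enumerate}
\item \emph{Energy:} Here $U=X$ and $\rho=0$. We recover the classical convergence to the orthogonal projection onto $\argmin\theta$.

\item \emph{Boltzmann--Shannon and Fermi--Dirac entropies:} For $\phi(\xi)=\xi\ln\xi-\xi$ and for $\phi(\xi)=\xi\ln\xi+(1-\xi)\ln(1-\xi)$, we have $\nu=1$ at each finite endpoint. By Corollary~\ref{c:kernel}, the right net converges for all solvable problems if and only if $J=1$.

Take the first kernel with $J=2$, $x=(1,1)$, and $S=\left[0,+\infty\right[\times\{0\}$. Then $\rho_S=1$, and \eqref{e:sepA} reads $(1-1/p_1)(z_1-p_1)\geq-1$ for all $z_1\geq0$. Hence
\[
c_S=(1,0)\quad\text{and}\quad A_S=[1,2]\times\{0\}.
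\]
The cluster sets are exactly the sets $[a,b]\times\{0\}$ with $1\leq a\leq b\leq2$, whereas the left net from $(1,1)$ always tends to $(1,0)$.

For an explicit check, let $\beta\geq0$ and let $\theta$ be the closure of the convex function $w\mapsto w_2^{1+\beta}/w_1^\beta$ on $U$. With $w=\fP_{\gamma\theta}(x)$ and $T=\gamma\theta(w)$, the optimality conditions are $w_1=1+\beta T$ and $w_2=1-(1+\beta)T$. Thus $w\to(1+\frac{\beta}{1+\beta},0)$. For $\beta=0$, we get $T=\gamma/(1+\gamma)$ and $\fenv{}^\gamma_\theta(x)=\ln(1+\gamma)/\gamma$, so both bounds in Theorem~\ref{t:limit}(ii)(c) are attained.

\item \emph{An iterated-logarithm entropy:} Define a continuous $\phi$ on $\left[0,+\infty\right[$ by $\phi(1)=0$ and
\[
\phi'(\xi):=-\ln(1-\ln\xi)\ \text{ for }0<\xi\leq1,\qquad\phi'(\xi):=\xi-1\ \text{ for }\xi\geq1.
\]
It is Legendre and $C^2$ on $\left]0,+\infty\right[$. The function $1/\phi''$ equals $\xi(1-\ln\xi)$ on $\left]0,1\right]$ and $1$ afterwards, so it is concave. Now
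\[
D_\phi(\xi,\eta)=\int_0^1(1-s)(\xi-\eta)^2\phi''(\eta+s(\xi-\eta))\,ds,
\]
and $(v,r)\mapsto v^2/r$ is convex and nonincreasing in $r>0$. So $D_\phi$ is even jointly convex. Here $\nu(0)=0$. Therefore $\fP_{\gamma\theta}(x)\to c_{S_\theta}$ whenever $S_\theta\neq\varnothing$, in every dimension. The domain is the same as for the Boltzmann--Shannon entropy, so the shape of the domain alone does not decide convergence.
\end{enumerate}
\end{example}

\begin{example}[logarithmic central paths]
Let $\Lambda$ be an affine map from $X$ to the symmetric $n\times n$ matrices such that $U:=\{w\mid\Lambda(w)\succ0\}$ is nonempty and bounded. Let $x$ maximize $\ln\det\Lambda$ on $U$. After a congruence, which changes $\ln\det\Lambda$ by a constant, we may assume that $\Lambda(x)=\Id$. The optimality of $x$ then says that $\tr\Lambda\equiv n$.

Put $f:=\tr(\Lambda\ln\Lambda)$ on $\cU$ and $f:=+\infty$ elsewhere. Since $\Lambda$ is injective, this restriction of the negative von Neumann entropy is Legendre, and it is smooth on $U$. We have
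\[
D_f(z,w)=f(z)-\tr\big(\Lambda(z)\ln\Lambda(w)\big),
\]
which is convex in $w$ because the logarithm is operator concave. Moreover, $h=-\ln\det\Lambda$. So
\[
\fP_{\gamma\theta}(x)=\argmin_{w\in U}\big(\gamma\theta(w)-\ln\det\Lambda(w)\big)
\]
is the classical central path. By \eqref{e:sym}, $(1-t)G_t(p,z)=n-\tr\big(((1-t)\Lambda(p)+t\Id)^{-1}\Lambda(z)\big)$. Letting $t\downarrow0$, and writing $\dagger$ for the Moore--Penrose inverse, we find that $\rho(p)=n-\operatorname{rank}\Lambda(p)$ and
\begin{equation}\label{e:sdp}
A_S=\menge{p\in S}{(\forall z\in S)\ \ran\Lambda(z)\subseteq\ran\Lambda(p)\text{ and }\tr\big(\Lambda(p)^\dagger\Lambda(z)\big)\leq n}.
\end{equation}
For a polytope $\{\ell_1\geq0,\dots,\ell_n\geq0\}$, take $\Lambda$ diagonal and let $I$ index the $\ell_i$ that do not vanish identically on $S$. Then the condition in \eqref{e:sdp} becomes
\[
\ell_i(p)>0\ \text{ for }i\in I\quad\text{and}\quad\max_{z\in S}\sum_{i\in I}\frac{\ell_i(z)}{\ell_i(p)}\leq n.
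\]
That cluster points obey an inequality of this kind is the standard argument for maximal complementarity, which goes back to McLinden \cite{McL80}. Theorem~\ref{t:cluster} provides the converse: every continuum of points that obey it is the cluster set of the central path of a convex $C^\infty$ objective with solution set $S$.
\end{example}

\end{document}
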